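# A Square-Root Law for Greedy Algorithms in Contextual Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy ridge regression in a Bayesian linear contextual bandit with $k$ arms, horizon $T$ and dimension $d$. Each arm has its own parameter, uniform on the unit ball, and its own independent contexts, uniform on the unit sphere. Two sources of free exploration are present, many arms and diverse contexts, and we determine what they deliver together. When $\log k$ and $\log(T/k)$ grow in proportion to $d$, the average reward of the greedy algorithm converges to the smallest positive root $\rho$ of
$$(1-\rho^2)\Big(1-\frac{\rho^2}{1-T^{-2/d}}\Big)=k^{-2/d}.$$
With $k$ arms it therefore earns less than an oracle that holds only $\sqrt k$ arms, and it approaches that oracle at long horizons. Neither subsampling nor a warm start of $o(d^2)$ pulls per arm improves the limit. In every fixed dimension, on the other hand, one initial pull per arm suffices for regret $\tilde O(Tk^{-1/(d+27)}+\sqrt{kT})$. Both results rest on a ruin inequality for least squares that holds under every adaptive design.

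*Key words:* greedy algorithms, free exploration, contextual bandit, ruin probability

## 1. Introduction

In this paper we study the linear contextual bandit problem when the number of arms is large. In each of $T$ periods a decision-maker sees a $d$-dimensional context for each of $k$ arms, pulls one arm, and earns a noisy reward that is linear in that arm's context. The simplest policy, Greedy, fits a regression for each arm and pulls the arm with the highest prediction. Platforms with large catalogs and rich user features would like to know whether they need anything more.

There are two reasons to hope that they do not. Variation in the contexts can make Greedy collect informative data without trying to (Kannan et al. 2018, Bastani et al. 2021). Bayati, Hamidi, Johari and Khosravi (2020) found a second mechanism in bandits without contexts: among many arms, some good arm is lucky enough that its empirical mean never falls. They observed in simulations that Greedy also does well with many arms and contexts. They then asked for an analysis that treats the two mechanisms together and identifies their relative importance.

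We answer this question when each arm has its own independent context. Our main result (§4.3) is an exact formula. Let $\mathcal I(r)=-\frac12\log(1-r^2)$, so that a random direction has correlation at least $r$ with a given one with probability about $e^{-d\mathcal I(r)}$. Let $k\approx e^{\kappa d}$ and $T\approx e^{d\mathcal I(\gamma)}\gg k$. An oracle earns $\rho^*$ per period, where $\mathcal I(\rho^*)=\kappa$, and a simple exploring policy matches it. Greedy earns $\rho$, where
$$\mathcal I(\rho)+\mathcal I(\rho/\gamma)=\kappa .\tag{1.1}$$
As the horizon grows, $\gamma\to1$ and (1.1) becomes $\mathcal I(\rho)=\kappa/2$. This is the reward of an oracle with $\sqrt k$ arms.

The two terms of (1.1) separate the two mechanisms. To earn $\rho$, the algorithm needs $e^{d\mathcal I(\rho)}$ well-estimated arms. Once it has them, any other arm must predict $\rho$ to be pulled, and the best context that arm will see has cosine about $\gamma$ with its estimate. The arm thus stays in use only if its estimate keeps norm $\rho/\gamma$. The fraction of arms that stay in use turns out to be $e^{-d\mathcal I(\rho/\gamma)}$, which is the success rate of a blind guess. Context diversity lets Greedy learn these survivors completely, but to exponential order it does not create any. They come from the number of arms alone.

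The same mechanism gives a positive result (§4.2). In every fixed dimension, the per-period regret of Greedy decays polynomially in $k$ at long horizons, with only one initial pull per arm. The exponent $1/(d+27)$ agrees with the square-root law up to the additive constant.

The main technical obstacle is that the contexts on which an arm is pulled depend on its own errors and on all the other arms. Its estimate is then not a rescaled random walk, so the Lundberg inequality used by Bayati et al. is unavailable. We replace it with a bound that holds for *every* adaptive choice of contexts (§4.1).

The simulations of Bayati et al. use the same prior as ours, but a single context shared by all arms. Our ruin inequality applies there too. Our regret theorems use independence of contexts across arms and do not cover that case.

### 1.1. Related Work

Arm-specific contexts and parameters form the disjoint model of Li et al. (2010) and the multiple-parameter setting of Kannan et al. (2018). The latter prove $\tilde O(\sqrt T)$ regret for Greedy under Gaussian perturbations, after a warm start that makes every arm's estimate accurate to a constant. They also show that some warm start is needed on worst-case instances. Sivakumar et al. (2020) extend this approach to structured parameters. We describe what happens when the warm start is too short to be informative.

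Bastani et al. (2021) prove rate-optimality for two arms under covariate diversity. With one parameter common to all arms, Raghavan et al. (2023) show that Greedy is nearly Bayes optimal. Singhvi et al. (2026) compute its exact regret in high dimension, for a common parameter and a fixed number of arms, and find it optimal to first order. Equation (1.1) shows that the conclusion is very different when many arms must be learned separately. Slivkins et al. (2025) characterize the success of Greedy on a fixed instance of a finite model class.

The analysis of Bayati et al. (2020) was extended by Jedor et al. (2021) and Overman and Bayati (2026), whose theorems have no contexts. The idea of tracking arms whose estimates never fall is due to Bayati et al. We also use the method of mixtures (Abbasi-Yadkori et al. 2011), a standard Hellinger argument (e.g., Zhang 2006), and a likelihood bound in the style of Shtarkov (1987). Step 2 of Appendix C.4 is a version of the conditional diversity argument of Kannan et al.

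## 2. Problem Setting and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_A^2=y^\top Ay$, and $G+\eta$ for $G+\eta I_d$.

**Arms.** The parameters $\theta_1,\dots,\theta_k$ are drawn independently from $\Gamma$, the uniform distribution on the unit ball of $\mathbb R^d$.

**Contexts.** In period $t=1,\dots,T$ the decision-maker sees $X_{t1},\dots,X_{tk}$. All contexts are independent and uniform on the unit sphere.

**Rewards.** Pulling arm $a_t$ yields $X_{ta_t}^\top\theta_{a_t}+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables.

**Policy.** A policy chooses $a_t$ from the current contexts and the observed history $\mathcal F_{t-1}$.

**Goal.** The average reward and the Bayesian regret of a policy are
$$\bar R_T=\frac1T\sum_{t=1}^TX_{ta_t}^\top\theta_{a_t},\qquad \mathrm{BR}_{T,k}=T\big(\mathrm{OPT}_k-\mathbb E\bar R_T\big),\qquad \mathrm{OPT}_k=\mathbb E\max_{i\le k}X_{1i}^\top\theta_i .$$

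**Estimates.** If an arm's first $n$ pulls have contexts $x_1,\dots,x_n$ and rewards $y_1,\dots,y_n$, we set
$$G_n=\sum_{j\le n}x_jx_j^\top,\qquad S_n=\sum_{j\le n}x_jy_j,\qquad \phi_n(\eta)=(G_n+\eta)^{-1}S_n,\qquad \hat\theta_n=\phi_n(1).$$
The norm $\|\phi_n(\eta)\|$ is nonincreasing in the penalty $\eta$. We write $\hat\theta_i(t)$ for the estimate of arm $i$ after period $t$.

**Many arms.** We consider both a fixed dimension and the following regime.

**Assumption 2.1 (Proportional regime).** As $d\to\infty$, we have $(\log k)/d\to\kappa$ and $(\log T)/d\to\tau$, where $0<\kappa<\tau<\infty$.

Under this assumption we put $\rho^*=\sqrt{1-e^{-2\kappa}}$ and $\gamma=\sqrt{1-e^{-2\tau}}$, so that $\mathcal I(\rho^*)=\kappa$ and $\mathcal I(\gamma)=\tau$. The many-armed regime $k\ge\sqrt T$ of Bayati et al. corresponds to $\tau\le2\kappa$.

## 3. The Benchmark and an Optimal Algorithm

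We first record what can be achieved. Explore-then-commit pulls each arm $n_0$ times, freezes the estimates, and afterwards follows the highest prediction.

**Proposition 3.1.** *(a) For fixed $d$, $1-\mathrm{OPT}_k=\Theta(k^{-2/(d+1)})$.*

*(b) Under Assumption 2.1, $\mathrm{OPT}_k\to\rho^*$. If $n_0/d^2\to\infty$ and $\log n_0=o(d)$, then explore-then-commit has $\mathrm{BR}_{T,k}=o(T)$.*

The proof is in Appendix B. In the proportional regime there is thus ample time to learn every arm.

## 4. A Greedy Algorithm

> **Algorithm 1 (Greedy).** Pull each arm $n_0$ times. In every later period pull $a_t\in\arg\max_iX_{ti}^\top\hat\theta_i(t-1)$.
>
> **Algorithm 2 (SS-Greedy).** Choose $m\le k$ arms uniformly at random and run Greedy on them.

The default is $n_0=1$. In §4.1 we give three lemmas that hold for any policy. We apply them to a fixed dimension in §4.2 and to the proportional regime in §4.3. All proofs are in Appendix C.

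### 4.1. A Ruin Inequality for Least Squares

Consider a single arm with $\theta\sim\Gamma$. A *design* chooses each unit vector $x_n$ as a measurable function of $y_1,\dots,y_{n-1}$. Define
$$q(b,s)=\inf\ \mathbb P\big(\|\theta\|\ge s\ \text{ and }\ \|\hat\theta_n\|\ge b\text{ for }1\le n\le N\big),$$
where the infimum is over all designs and all $N$. We say that the arm *survives* when this event occurs.

**Lemma 4.1 (Ruin inequality).** *(a) For each $d$ and all sufficiently small $\epsilon>0$, $q(1-\epsilon,0)\ge\epsilon^{d/2+27}$.*

*(b) For fixed $b,s\in(0,1)$ and $d\to\infty$, $q(b,s)=e^{-d(\mathcal I(b)+o(1))}$.*

This is the key technical result. The rate in (b) is attained by repeating one context forever. Hence an opponent who watches the errors and chooses contexts to shrink the estimate can do essentially no better than that.

The proof follows the extra ridge penalty $\nu$ that would be needed to shrink the estimate to norm $b$. Ruin is the event that $\nu$ hits zero. We show that a fixed power of $\nu$, multiplied by a suitably normalized maximum likelihood, is a submartingale under every design.

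Arms interact through the policy, so their survival events are dependent. The next lemma shows that this does no harm.

**Lemma 4.2 (Many survivors).** *Under any policy, let $J$ count the arms with $\|\theta_i\|\ge s$ whose estimate has norm at least $b$ after each of their pulls up to time $T$. Then, with $q=q(b,s)$, we have $\mathbb P(J\le kq/2)\le e^{-kq/8}$.*

The third lemma says that $o(d^2)$ pulls are no better than a blind guess, even at the scale of exponentially rare events.

**Lemma 4.3 (Guessing bound).** *Under any policy, let $\hat u$ be a unit vector determined by the history up to the $n$-th pull of arm $i$, or up to time $T$ if that comes first. Then for any fixed unit vector $u$,*
$$\mathbb P(\hat u^\top\theta_i\ge b)\le e^{\sqrt n}\,\Gamma(u^\top\theta\ge b).$$

### 4.2. Polynomial Regret in Every Dimension

**Theorem 4.4.** *Let $n_0=1$. For each $d$ there is a constant $C_d$ such that, for $2\le k\le T$,*
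$$\mathrm{BR}_{T,k}(\text{Greedy})\le T(1-\mathbb E\bar R_T)\le C_d\Big(Tk^{-1/(d+27)}+\sqrt{kT\log T}\Big).$$
*Consequently, SS-Greedy with $m=\lceil T^{(d+27)/(d+29)}\rceil\le k$ has regret $\tilde O(T^{1-1/(d+29)})$.*

By Proposition 3.1(a), for $T\ge k^2$ Greedy earns at least as much as an oracle with $c_d\,k^{(d+1)/(2d+54)}$ arms. This exponent tends to $1/2$ as $d$ grows. We have not optimized the constant 27.

### 4.3. Exact Reward in the Proportional Regime

**Theorem 4.5 (Square-root law).** *Let Assumption 2.1 hold and let $1\le n_0=o(d^2)$. Let $\rho\in(0,\gamma)$ be the unique solution of $\mathcal I(\rho)+\mathcal I(\rho/\gamma)=\kappa$. Then Greedy satisfies*
$$\bar R_T\to\rho\ \text{ in probability},\qquad \frac{\mathrm{BR}_{T,k}}T\to\rho^*-\rho>0 .$$
*With probability tending to one, all but $\sqrt k$ of the arms are pulled $o(d^2)$ times. For every choice of $m$, SS-Greedy satisfies $\limsup\mathbb E\bar R_T\le\rho$.*

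The theorem has three consequences.

First, $2\mathcal I(\rho)<\kappa$, with equality in the limit $\tau\to\infty$. At every horizon polynomial in $k$, Greedy is worse than an oracle with $\sqrt k$ arms, and it approaches that oracle as the degree of the polynomial grows.

Second, $\mathcal I(\rho/\gamma)<\kappa$ gives $\rho/\rho^*<\gamma\le\sqrt{2\tau}$. When $(\log T)/d$ is a small constant, Greedy collects only a small fraction of the attainable reward, despite exponentially many arms and isotropic contexts. Table 1 illustrates this.

Third, partial exploration does not help. Every warm start of $o(d^2)$ pulls per arm gives the same limit as a single pull, whereas slightly more than $d^2$ pulls make explore-then-commit optimal.

**Table 1.** Limits given by Proposition 3.1 and Theorem 4.5 when $k=\sqrt T$.

| $\kappa=(\log k)/d$ | 0.01 | 0.1 | 0.5 | 1 | 3 |
|---|---|---|---|---|---|
| Oracle $\rho^*$ | 0.141 | 0.426 | 0.795 | 0.930 | 0.999 |
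| Greedy $\rho$ | 0.027 | 0.216 | 0.604 | 0.791 | 0.975 |
| Ratio | 0.19 | 0.51 | 0.76 | 0.85 | 0.98 |

## 5. Generalizations

Since Lemma 4.1 holds for every design, Theorem 4.4 needs neither isotropy nor stationarity. Suppose that in period $t$ arm $i$ offers a nonempty closed set $\mathcal X_{ti}$ of unit vectors. Greedy and the oracle now choose both an arm and a vector from its set. Given the history, the sets are independent of each other and of the parameters, and an adversary may choose their laws.

**Theorem 5.1.** *Let the prior be supported on the unit ball and have density at least $c_0>0$ with respect to $\Gamma$. Suppose that for all $t,i$, all unit $u$ and all $\epsilon\in(0,1)$,*
$$\mathbb P\Big(\max_{x\in\mathcal X_{ti}}u^\top x\ge1-\epsilon\ \Big|\ \mathcal F_{t-1}\Big)\ge c_0\epsilon^\alpha .$$
*Then for $2\le k\le T$, Greedy with $n_0=1$ satisfies*
$$\mathrm{BR}_{T,k}\le T(1-\mathbb E\bar R_T)\le C_{d,c_0,\alpha}\Big(Tk^{-2/(d+2\alpha+55)}+\sqrt{kT\log T}\Big).$$

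Theorem 4.4 is the case $\alpha=(d-1)/2$. The case $\alpha=0$ includes $k$ linear bandits whose action set is the whole sphere. There the contexts have no randomness at all, and many arms alone give a polynomial rate.

## 6. Conclusion

We have computed what many arms and diverse contexts give to a greedy learner. The number of arms supplies a few whose estimates happen never to collapse, and diversity allows those few to be learned. This yields polynomially small per-period regret in each fixed dimension. In high dimension it is worth at most the square root of the number of arms available.

Three questions remain open. We do not know whether (1.1) holds when all arms share one context. We have not determined the ratio of Greedy's reward to the oracle's when $\log k=o(d)$. We also do not know the exact regret exponent for a fixed $d\ge2$.

## Appendix A. Useful Lemmas

**Caps.** Let $u$ be a unit vector and let $Z$ be uniform on the sphere or on the ball. For $d\ge2$, the density of $u^\top Z$ is proportional to $(1-r^2)^{(d-3)/2}$ or $(1-r^2)^{(d-1)/2}$, respectively. In both cases, for fixed $r\in(0,1)$,
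$$\mathbb P(u^\top Z\ge r)=e^{-d(\mathcal I(r)+o(1))}.\tag{A.1}$$
For fixed $d\ge 1$, $\mathbb P(u^\top Z\ge1-\epsilon)$ is $\Theta(\epsilon^{(d-1)/2})$ on the sphere and $\Theta(\epsilon^{(d+1)/2})$ on the ball.

**Likelihoods.** Fix an arm, and let $\mathbb P_\theta$ be the law of the observations when its parameter is $\theta$. The likelihood ratio against $\mathbb P_0$ is $e^{L(\theta)}$, where $L(\theta)=\theta^\top S-\frac12\theta^\top G\theta$. With $f(\eta)=\frac12S^\top(G+\eta)^{-1}S$, completing the square gives
$$L(\theta)=f(\eta)+\tfrac\eta2\|\theta\|^2-\tfrac12\|\theta-\phi(\eta)\|_{G+\eta}^2 .\tag{A.2}$$
Under the prior $\mathcal N(0,I_d/\eta)$, the posterior is therefore $\mathcal N(\phi(\eta),(G+\eta)^{-1})$, and the observations have likelihood ratio
$$M(\eta)=e^{f(\eta)}\det(I_d+G/\eta)^{-1/2}\tag{A.3}$$
against $\mathbb P_0$.

We often use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

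**Lemma A.1 (Prediction errors).** *Fix an arm with $\|\theta\|\le1$ and put $\Delta_j=x_j^\top(\hat\theta_{j-1}-\theta)$. Under any policy, with probability at least $1-e^{-\ell}$, for all $n$,*
$$\|\hat\theta_n-\theta\|_{G_n+1}^2+\tfrac13\sum_{j\le n}\Delta_j^2\le4\ell+1+d\log(1+n).$$

*Proof.* The process $M_n(1)e^{-L_n(\theta)}$ is a product of density ratios. Its $j$-th factor compares $\mathcal N(x_j^\top\hat\theta_{j-1},s_j^2)$ with the true law $\mathcal N(x_j^\top\theta,1)$, where $s_j^2=1+x_j^\top(G_{j-1}+1)^{-1}x_j\le2$. The square root of this factor has conditional mean at most $\exp(-\Delta_j^2/(4s_j^2+4))\le e^{-\Delta_j^2/12}$.

Hence $(M_n(1)e^{-L_n(\theta)})^{1/2}\exp(\sum_j\Delta_j^2/12)$ is a supermartingale. By (A.2) and (A.3), four times its logarithm equals the left side of the claim minus $\|\theta\|^2+\log\det(G_n+1)$. Apply Ville's inequality. ∎

**Lemma A.2 (Selected averages).** *Fix $0<c<c'<1$, and take at most $e^{d(\mathcal I(c)+o(1))}$ independent uniform unit vectors. With probability $1-e^{-\Omega(d^2)}$, for every $j$, every average of $j$ of them has norm at most $c'+d/j$.*

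*Proof.* Take a net of the sphere with mesh $(c'-c)/2$ and $e^{O(d)}$ points. For a net point $u$, the expected number of vectors with $u^\top X\ge(c+c')/2$ is $e^{-\Omega(d)}$ by (A.1). There are $d$ or more of them with probability $e^{-\Omega(d^2)}$. After a union bound, every unit $u$ has $u^\top X\ge c'$ for fewer than $d$ vectors. Choose $u$ in the direction of the average. ∎

## Appendix B. Proof of Proposition 3.1

The variables $X_{1i}^\top\theta_i$ are independent and distributed as one coordinate of a uniform point in the ball. Both statements about $\mathrm{OPT}_k$ follow from the cap estimates.

For explore-then-commit, each arm has $G_{n_0}\succeq\frac{n_0}{2d}I_d$ with probability at least $1-2e^{-cn_0}$, for an absolute constant $c>0$ and all large $d$ (Vershynin 2018, Theorem 4.6.1). Also
$$\hat\theta-\theta=(G+1)^{-1}\Big(\sum_jx_j\varepsilon_j-\theta\Big).$$
Given the contexts, $\|\sum_jx_j\varepsilon_j\|^2_{(G+1)^{-1}}$ is dominated by a $\chi^2_d$ variable. With probability tending to one it is $O(d)$ for all $k$ arms. So $\max_i\|\hat\theta_i-\theta_i\|^2=O(d^2/n_0)=o(1)$. The regret in each later period is at most twice the largest error, and $kn_0=o(T)$. ∎

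## Appendix C. Proofs of §4 and §5

### C.1. Proof of Lemma 4.1

Fix a design and $N$. Later contexts do not affect the event, so we may assume that after step $N$ the design cycles through the coordinate vectors forever. Then $\phi_n(\eta)\to\theta$ almost surely for each $\eta>0$.

We embed the observations in continuous time. Put $x_t=x_n$ for $t\in(n-1,n]$, and let $dY_t=x_t^\top\theta\,dt+dW_t$ for a Brownian motion $W$. Take $y_n=Y_n-Y_{n-1}$, $dS=x\,dY$ and $dG=xx^\top dt$. At integer times this is the original model. Formulas (A.2) and (A.3) still hold, and $Y$ is a Brownian motion under $\mathbb P_0$.

The argument uses parameters $\beta,\delta\in(0,1)$ and $\lambda\ge1$ such that $\bar\eta:=(d+1)/\delta>\lambda+3$. We choose them in Steps 5 and 6.

**Step 1: Two barriers.** As long as $\|\phi_t(\lambda)\|\ge\beta$, there is a unique $\nu_t\ge0$ with
$$\|\phi_t(\lambda+\nu_t)\|=\beta .$$
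The lower barrier is $\nu=0$. For the upper barrier, define
$$\Psi(G)=\tfrac12\max_{\eta>0}\big[\log\det(G+\eta)+\log\eta-\eta\delta\big].$$
The maximizer $\eta^*(G)$ solves
$$\operatorname{tr}(G+\eta)^{-1}+1/\eta=\delta,\tag{C.1}$$
so $\eta^*(G)\le\bar\eta$. Since $G_1\preceq I_d$, we also have $\eta^*(G_1)\ge\bar\eta-1$.

We work on the event $\mathcal A_0=\{\lambda+2\le y_1/\beta\le\lambda+3\}$. As $\phi_1(\eta)=x_1y_1/(1+\eta)$, on this event $\nu_1\in[1,2]$ and $\lambda+\nu_1<\eta^*(G_1)$. Let $\zeta$ be the first time $t\ge1$ at which $\nu_t=0$ or $\lambda+\nu_t=\eta^*(G_t)$. Let $\mathcal A\subset\mathcal A_0$ be the event that $\zeta<\infty$ and $\nu_\zeta>0$. For $1\le t\le\zeta$ we have $\|\hat\theta_t\|\ge\beta$.

**Step 2: Dynamics.** For $t<\zeta$, put $\eta=\lambda+\nu$, $A=G+\eta$, $\phi=\phi(\eta)$ and
$$z=A^{-1}x,\quad \psi=A^{-1}\phi,\quad a=\phi^\top z,\quad v=\phi^\top\psi,\quad F=f(\eta)+\tfrac12\eta\beta^2,\quad dB=dY-x^\top\phi\,dt .$$
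If $\eta$ is held fixed, then $d\phi=z\,dB$. Itô's formula and differentiation in $\eta$ give the following table, in which $g_Y$ denotes the coefficient of $dY$ in the second column.
$$\begin{array}{c|c|c|c|c}
g& dg\text{ at fixed }\eta&\partial_\eta g&\partial_\eta^2g&\partial_\eta g_Y\\\hline
\|\phi\|^2&2a\,dB+\|z\|^2dt&-2v&6\|\psi\|^2&-4z^\top\psi\\
F&x^\top\phi\,dY+\frac12\big(x^\top z-(x^\top\phi)^2\big)dt&\frac12(\beta^2-\|\phi\|^2)&v&-a\\
v&2z^\top\psi\,dB+(z^\top A^{-1}z-a^2)\,dt&-3\|\psi\|^2&12\psi^\top A^{-1}\psi&-6z^\top A^{-1}\psi
\end{array}$$
Since $v>0$, the implicit function theorem makes $\nu$ a smooth function of $(S,G)$. Write $d\nu=\sigma\,dB+\mu\,dt$. Letting $\eta$ move with $\nu$ adds
$$\partial_\eta g\,d\nu+\big(\tfrac12\sigma^2\partial_\eta^2g+\sigma\,\partial_\eta g_Y\big)dt$$
to each differential. Because $\|\phi\|^2=\beta^2$ is constant, the first row gives
$$\sigma=\frac av,\qquad 2v\mu=\|z\|^2-4\sigma z^\top\psi+3\sigma^2\|\psi\|^2.\tag{C.2}$$
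The other two rows give
$$dF=x^\top\phi\,dY+\tfrac12\big(x^\top z-(x^\top\phi)^2-a^2/v\big)dt,\tag{C.3}$$
$$dv=(2z^\top\psi-3\sigma\|\psi\|^2)\,dB+\big(z^\top A^{-1}z-a^2-3\|\psi\|^2\mu+6\sigma^2\psi^\top A^{-1}\psi-6\sigma z^\top A^{-1}\psi\big)dt.\tag{C.4}$$
Finally, the envelope theorem and $\eta\le\eta^*(G)$ give
$$\frac{d\Psi}{dt}=\tfrac12x^\top(G+\eta^*)^{-1}x\le\tfrac12x^\top z.\tag{C.5}$$

**Step 3: A submartingale.** Put $\tilde v=v+\bar\eta^{-2}$. We claim that
$$\Phi=\nu^{23}\,\tilde v^{-1/2}\,e^{F-\Psi}$$
has nonnegative drift under $\mathbb P_0$ before $\zeta$.

Let $w=x^\top\phi+4\sigma/\nu$. For a process with $dZ=Z_1\,dY+Z_2\,dt$, write $\mathcal DZ=Z_1w+Z_2$. In particular $\mathcal DB=4\sigma/\nu$. The drift of $e^Z$ under $\mathbb P_0$ is
$$e^Z(Z_2+Z_1^2/2)\ge e^Z(\mathcal DZ-w^2/2).$$
It therefore suffices to prove $\mathcal D\log\Phi\ge w^2/2$.

Set $R_1=\sigma^2/\nu^2$, $R_2=\|z\|^2/(4\nu v)$ and $R=R_1+R_2$. From $A\succeq\nu I_d$ we get
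$$\|\psi\|^2\le v/\nu,\qquad|\sigma|\,\|z\|\,\|\psi\|\le2\nu v\sqrt{R_1R_2}\le\nu vR .$$
Using $4\sigma z^\top\psi\le\frac12\|z\|^2+8\sigma^2\|\psi\|^2$ in (C.2) gives $\mu/\nu\ge R_2-\frac52R_1$. Hence
$$\mathcal D\log\nu=\mu/\nu+4R_1-\tfrac12R_1\ge R.\tag{C.6}$$
By (C.3) and (C.5),
$$\mathcal D(F-\Psi)\ge\frac{w^2}2-8R_1-\frac{a^2}{2v}.\tag{C.7}$$
Bounding the terms of (C.4) in order gives
$$\mathcal Dv\le8vR+4vR_2-a^2+\tfrac{15}2vR_1+6vR_1+6vR\le-a^2+28vR .$$
The Itô correction for the logarithm is nonpositive, and $a^2/v-a^2/\tilde v\le\sigma^2/\bar\eta^2\le R_1$. Therefore
$$\mathcal D\log\tilde v\le\frac{\mathcal Dv}{\tilde v}\le-\frac{a^2}v+29R.\tag{C.8}$$
When we combine (C.6)–(C.8), the terms $a^2/(2v)$ cancel, and
$$\mathcal D\log\Phi-\tfrac12w^2\ge\big(23-\tfrac{29}2-8\big)R\ge0 .$$

**Step 4: Stopping and changing measure.** Up to time $\zeta\wedge n$ the process $\Phi$ is continuous and bounded, so it is a submartingale.

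The value $F$ is the minimum of the convex function $f(\eta)+\eta\beta^2/2$, and $\Psi$ is a maximum. Evaluating both at $\bar\eta$ shows that $\Phi\le C\,M(\bar\eta)$, where $C$ depends only on the parameters. So $\mathbb E_0[\Phi_n;\mathcal A_0,\zeta>n]$ is at most $C$ times the probability of $\mathcal A_0\cap\{\zeta>n\}$ under the prior $\mathcal N(0,I_d/\bar\eta)$. This probability tends to zero. Indeed, $\zeta=\infty$ implies $\|\phi_n(\bar\eta)\|\le\beta\le\|\phi_n(\lambda)\|$ for all $n$, and hence the null event $\|\theta\|=\beta$.

Since $\Phi$ vanishes when $\nu=0$, and $\Phi\le\bar\eta^{24}e^{F-\Psi}$, we obtain
$$\mathbb E_0[e^{F_\zeta-\Psi_\zeta};\mathcal A]\ge\bar\eta^{-24}\,\mathbb E_0[\Phi_1;\mathcal A_0].$$
On $\mathcal A_0$ we have $\nu_1\ge1$, $\tilde v_1\le1$ and $F_1\ge0$. Moreover,
$$2\Psi(G_1)\le\max_\eta\big[(d+1)\log(\eta+1)-\eta\delta\big]\le(d+1)\log\bar\eta-d .$$
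Thus
$$\mathbb E_0[e^{F_\zeta-\Psi_\zeta};\mathcal A]\ge\bar\eta^{-24}\cdot\frac{\beta\,e^{-(\lambda+3)^2/2}}{\sqrt{2\pi}}\cdot e^{d/2}\,\bar\eta^{-(d+1)/2}.\tag{C.9}$$

Now fix a history up to $\zeta$ in $\mathcal A$, and freeze $\eta=\lambda+\nu_\zeta=\eta^*(G_\zeta)$. Let $\tilde{\mathbb P}$ be the law under which $\theta\sim\mathcal N(\phi_\zeta,A_\zeta^{-1})$ and the observations continue with the same design. If $p$ is this Gaussian density, then (A.2) reads
$$e^{L_\zeta(\theta)}=(2\pi)^{d/2}\sqrt\eta\;e^{F_\zeta-\Psi_\zeta}\;e^{\eta(\|\theta\|^2-\beta^2-\delta)/2}\,p(\theta).\tag{C.10}$$
Let $E$ be an event that concerns $\theta$ and the later observations and implies $\|\theta\|\le1$. Suppose that
$$\tilde{\mathbb E}\big[e^{\eta(\|\theta\|^2-\beta^2-\delta)/2};E\big]\ge\omega\quad\text{for every such history.}$$
We have
$$\mathbb P(\mathcal A\cap E)=\mathbb E_0\Big[\mathbf 1_{\mathcal A}\int e^{L_\zeta(\theta)}\,\mathbb P_\theta(E\mid\mathcal F_\zeta)\,\Gamma(d\theta)\Big].$$
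The density of $\Gamma$ on the ball, multiplied by $(2\pi)^{d/2}$, equals $2^{d/2}(d/2)!\ge(d/e)^{d/2}$. Also $(d/\bar\eta)^{d/2}\ge e^{-1/2}\delta^{d/2}$. So (C.9) and (C.10) yield
$$\mathbb P(\mathcal A\cap E)\ge\tfrac15\,\beta\,e^{-(\lambda+3)^2/2}\,\bar\eta^{-49/2}\,\delta^{d/2}\,\omega.\tag{C.11}$$

To construct $E$, let $u=\phi_\zeta/\beta$ and $Z_t=u^\top\phi_t(\eta)$ for $t\ge\zeta$. Then $\|\hat\theta_t\|\ge Z_t$. Under $\tilde{\mathbb P}$, $Z_t$ is the posterior mean of $u^\top\theta$. It is a continuous martingale that starts at $\beta$ and converges to $u^\top\theta$. Its total quadratic variation is $\varsigma^2=u^\top A_\zeta^{-1}u$, which is at most $\min(\delta,1/\eta)$ by (C.1). By the Dambis–Dubins–Schwarz theorem, $Z-\beta$ is a time change of a Brownian motion run on $[0,\varsigma^2]$.

**Step 5: Part (a).** Take $\lambda=1$, $\beta=1-\epsilon/2$ and $\delta=\epsilon/\log^2(1/\epsilon)$. Let $E_1$ be the event that $Z$ stays above $\beta-\delta$ and $u^\top\theta\le\beta+\delta$. Put $h=\delta/\varsigma\ge\sqrt\delta$ and let $\varphi$ be the standard normal density. The reflection principle gives
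$$\tilde{\mathbb P}(E_1)=\int_{-h}^h\big(\varphi(y)-\varphi(y+2h)\big)dy\ge(1-e^{-2h^2})\int_0^h\varphi(y)\,dy\ge c\,\delta^{3/2}.$$
The component $\theta_\perp$ orthogonal to $u$ is a centered Gaussian vector with total variance at most $\delta$, so $\tilde{\mathbb E}\,e^{\|\theta_\perp\|^2/(4\delta)}\le\sqrt2$. Hence $E_2=\{\|\theta_\perp\|^2\le\epsilon/2\}$ fails with probability at most $\sqrt2\,e^{-\epsilon/(8\delta)}=o(\delta^{3/2})$.

On $E=E_1\cap E_2$, for small $\epsilon$, we have $\beta^2-2\delta\le\|\theta\|^2\le1$, and $\|\hat\theta_t\|\ge1-\epsilon$ for $t\ge\zeta$. Since $\eta\delta\le d+1$, we may take $\omega=c_d\,\delta^{3/2}$. Now (C.11) gives $q(1-\epsilon,0)\ge c_d'\,\delta^{d/2+26}$, which exceeds $\epsilon^{d/2+27}$ for small $\epsilon$.

**Step 6: Part (b).** Fix a small $\epsilon>0$. Take $\lambda=d^{1/3}$, $\beta=b+\epsilon$ and $\delta=1-\beta^2-\epsilon$. Under $\tilde{\mathbb P}$, by (C.1), $\|\theta\|^2$ has mean $1-\epsilon-1/\eta$. Its variance is $2\operatorname{tr}A_\zeta^{-2}+4v_\zeta\le6/\eta$.

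As $\eta\ge d^{1/3}$, the inequalities of Chebyshev and Doob show that
$$E=\{1-2\epsilon\le\|\theta\|^2\le1,\ \inf_tZ_t\ge b\}$$
has probability at least $1/2$ for large $d$. If $1-2\epsilon\ge s^2$, then $\mathcal A\cap E$ implies survival. With $\omega=\frac12e^{-\epsilon\bar\eta/2}$, (C.11) gives
$$\liminf_{d\to\infty}\frac1d\log q(b,s)\ge\frac12\log\delta-\frac\epsilon{2\delta}.$$
The right side tends to $-\mathcal I(b)$ as $\epsilon\to0$.

For the reverse inequality, a constant design $x_n\equiv x$ gives $\hat\theta_n\to(x^\top\theta)x$. So $q(b,s)\le\Gamma(|x^\top\theta|\ge b)$, and (A.1) applies. ∎

### C.2. Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* Given the history, the parameters are independent, and an arm's posterior depends only on its state $\xi=(G,S)$. Let $\xi'$ and $\hat\theta'$ denote its state and estimate after one more pull at context $x$. Define
$$U_0(\xi)=\mathbb P(\|\theta\|\ge s\mid\xi),\qquad U_{n+1}(\xi)=\min_{\|x\|=1}\mathbb E\big[\mathbf 1\{\|\hat\theta'\|\ge b\}\,U_n(\xi')\mid\xi,x\big].$$
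At most two values of the reward give $\|\hat\theta'\|=b$. By dominated convergence these functions are continuous, and the minimum is attained by a measurable choice of $x$. These choices define a design, so $U_T(0,0)\ge q$. Since $U_0$ evolves as a martingale, induction gives $U_n\le U_0$.

Let $N_i(t)$ be the number of pulls of arm $i$ up to time $t$. Set $V_i(t)=U_{T-N_i(t)}(\xi_i(t))$ if the arm's estimate has had norm at least $b$ after each pull so far, and $V_i(t)=0$ otherwise. In each period only one $V_i$ changes, and its conditional mean does not decrease. So $\prod_i(1-V_i(t)/2)$ is a supermartingale. By posterior independence and $U_n\le U_0$,
$$\mathbb E\,2^{-J}\le\mathbb E\prod_i\big(1-V_i(T)/2\big)\le(1-q/2)^k .$$
Markov's inequality gives $\mathbb P(J\le kq/2)\le(2/e)^{kq/2}\le e^{-kq/8}$. ∎

*Proof of Lemma 4.3.* At the given stopping time, $\operatorname{tr}G\le n$. For $\|\theta\|\le1$ and $\eta=\sqrt n$, (A.2) and (A.3) give
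$$e^{L(\theta)}\le e^{\eta/2}\det(I_d+G/\eta)^{1/2}M(\eta)\le e^{\sqrt n}M(\eta).$$
Since $\mathbb E_0M(\eta)=1$ and $\Gamma$ is rotation invariant,
$$\mathbb P(\hat u^\top\theta_i\ge b)=\mathbb E_0\int\mathbf 1\{\hat u^\top\theta\ge b\}\,e^{L(\theta)}\,\Gamma(d\theta)\le e^{\sqrt n}\,\Gamma(u^\top\theta\ge b).\qquad∎$$

### C.3. Proofs of Theorems 4.4 and 5.1

It suffices to prove Theorem 5.1. The proof of Lemma 4.2 works for any prior on the ball, and the density bound multiplies the estimate of Lemma 4.1(a) by $c_0$.

Put $\epsilon=k^{-2/(d+2\alpha+55)}$. We may assume that $\epsilon$ is small, since otherwise the claim holds by enlarging the constant. Then $q=q(1-\epsilon,0)$ satisfies $kq\ge c_0\epsilon^{-\alpha-1/2}$.

Let $H_t$ be the largest prediction in a period $t>k$. By Lemma 4.2, at least $kq/2$ arms have $\|\hat\theta_i(t-1)\|\ge1-\epsilon$, except with probability $e^{-kq/8}$. Given $\mathcal F_{t-1}$, each of these arms independently predicts at least $1-2\epsilon$ with probability at least $c_0\epsilon^\alpha$. Hence
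$$\mathbb P(H_t<1-2\epsilon)\le e^{-kq/8}+e^{-c_0\epsilon^\alpha kq/2}=O(\epsilon).$$

Apply Lemma A.1 to every arm with $\ell=2\log T$. With probability at least $1-1/T$, the squared prediction errors sum to $O(kd\log T)$. By Cauchy–Schwarz, their absolute values then sum to $O(\sqrt{dkT\log T})$.

When $H_t\ge1-2\epsilon$, the loss $1-X_{ta_t}^\top\theta_{a_t}$ is at most $2\epsilon$ plus the absolute prediction error. In every period it is at most 2. Summing gives
$$T(1-\mathbb E\bar R_T)=O\big(k+\epsilon T+\sqrt{kT\log T}\big).$$
The comparison is with the constant 1, so the bound also applies to SS-Greedy with $m$ in place of $k$. ∎

### C.4. Proof of Theorem 4.5

Here "w.h.p." means with probability tending to one. Call $X_{ti}^\top\hat\theta_i(t-1)$ the *score* of arm $i$, and let $H_t$ be the largest score. The warm start occupies $kn_0=o(T)$ periods, and $t$ ranges over the later ones.

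Put $b=\rho/\gamma$, so that $\kappa-\mathcal I(b)=\mathcal I(\rho)$. Fix $r\in(0,\rho)$ and $r/\rho<s'<s<1$. By Lemma A.1 with $\ell=2\kappa d$, w.h.p. every arm satisfies
$$\|\hat\theta_n-\theta\|^2_{G_n+1}+\sum_{j\le n}\Delta_j^2\le Cd\log(2+n)\qquad\text{for all }n.\tag{C.12}$$
For $n\le T$ the right side is $O(d^2)$.

**Step 1: Survivors.** By Lemmas 4.1(b) and 4.2, w.h.p. there are $J\ge e^{d(\mathcal I(\rho)-o(1))}$ survivors, that is, arms with $\|\theta_i\|\ge s$ whose estimate always has norm at least $b$. An arm whose estimate has this norm scores at least $\underline r=b\rho/2$ with probability at least $e^{-d(\mathcal I(\rho/2)+o(1))}$. Scores are conditionally independent, so a union bound over periods shows that w.h.p. $H_t\ge\underline r$ for all $t$.

**Step 2: Arms with many pulls are learned.** Put $n_1=d^9$. We claim that w.h.p. every arm has $\|\hat\theta_n-\theta\|\le s-s'$ whenever its number of pulls $n$ is at least $n_1$.

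Let $c_{ti}$ be the cosine between $X_{ti}$ and $\hat\theta_i(t-1)$. Choose $\gamma'<1$ with $\mathcal I(\gamma')>\kappa+\tau$. By (A.1), w.h.p. all $c_{ti}\le\gamma'$. By (C.12), all estimates have norm $O(d)$. Together with Step 1, this shows that w.h.p. the cosine of every pulled arm lies in $[c/d,\gamma']$ for a constant $c>0$.

Condition on $\mathcal F_{t-1}$ and the $k$ cosines, which determine $i=a_t$. Let $u$ be the direction of $\hat\theta_i(t-1)$. The component of $X_{ti}$ orthogonal to $u$ still has a uniform direction. So the conditional mean of $X_{ti}X_{ti}^\top$ is
$$c_{ti}^2\,uu^\top+\frac{1-c_{ti}^2}{d-1}(I_d-uu^\top).$$
This is at least $c'd^{-2}I_d$ when $c_{ti}\in[c/d,\gamma']$.

Apply Azuma's inequality to each matrix entry over an arm's pulls $n_0+1,\dots,n_1$. The entry differs from the sum of its conditional means by more than $d\sqrt{n_1}$ with probability at most $2e^{-d^2/8}$. Hence w.h.p. every arm that reaches $n_1$ pulls has
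$$\lambda_{\min}(G_{n_1})\ge c'd^{-2}(n_1-n_0)-d^2\sqrt{n_1}=\Omega(d^7).$$
The claim follows from (C.12).

**Step 3: Few periods have low scores.** Fix $h\in(0,r]$, and let $\mathcal T_i(h)$ be the set of periods in which every arm other than $i$ scores below $h$. We claim that w.h.p.
$$\max_i|\mathcal T_i(h)|\le e^{d(\mathcal I(h/b)+o(1))}.\tag{C.13}$$

We use the following fact. Let $Q_t$ count the occurrences of a sequence of adapted events, and let $\Lambda_t$ be the sum of their conditional probabilities. Then $e^{\Lambda_t/2-Q_t}$ and $e^{Q_t-2\Lambda_t}$ are supermartingales. So with probability at least $1-2e^{-d^2}$,
$$\Lambda_t/2-d^2\le Q_t\le2\Lambda_t+d^2\qquad\text{for all }t.\tag{C.14}$$

Put $p_t=\mathbb P(H_t<h\mid\mathcal F_{t-1})$, and let $\pi=e^{-d(\mathcal I(h/b)+o(1))}$ be the probability of a cosine of at least $h/b$. An arm whose estimate has norm at least $b$ scores at least $h$ with probability at least $\pi$. Independently, all the others score below $h$ with probability at least $p_t$. The arm is therefore pulled with conditional probability at least $\pi p_t$.

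By (C.14), w.h.p. every survivor has $n_1$ pulls by the time $\sum_tp_t$ reaches $4n_1/\pi$, if it ever does. From then on, by Step 2, all $J$ survivors have estimates of norm at least $s'$. Since $r/s'<\rho$, in those later periods
$$p_t\le\exp\big(-Je^{-d(\mathcal I(r/s')+o(1))}\big)\le1/T .$$
Thus w.h.p. $\sum_tp_t\le4n_1/\pi+2$.

Arm $i$ itself scores below $h$ with probability at least $1/2$, so $\mathbb P(t\in\mathcal T_i(h)\mid\mathcal F_{t-1})\le2p_t$. A second application of (C.14) proves (C.13).

**Step 4: The lower bound.** Every period with $H_t<r$ belongs to $\mathcal T_1(r)$. Since $r/b<\gamma$, (C.13) shows that w.h.p. there are $o(T)$ such periods. By (C.12) and Cauchy–Schwarz, the absolute prediction errors sum to $O(d\sqrt{kT})=o(T)$. Hence w.h.p. $\bar R_T\ge r-o(1)$.

**Step 5: Few arms get many pulls.** Put $n_2=2\max(n_0,\lceil d^{3/2}\rceil)$, so that $n_2=o(d^2)$. Call an arm *established* once it has $n_2$ pulls.

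Let $r_j=\rho(r/\rho)^j$, and fix $K$ with $r_K\le\underline r$. Sort the periods into classes. Class 1 has $H_t\ge r_1=r$, and class $j$, for $2\le j\le K$, has $r_j\le H_t<r_{j-1}$. By Step 1, w.h.p. every period has a class.

A pull of arm $i$ in class $j\ge2$ occurs in the set $\mathcal T_i(r_{j-1})$. For $j=1$ we use the set of all periods instead. Since $r_0/b=\gamma$, (C.13) shows that w.h.p. each of these sets has size at most $e^{d(\mathcal I(r_{j-1}/b)+o(1))}$.

Membership of $t$ in such a set is determined by the past and the other arms' contexts. So the contexts of arm $i$ along the set form an initial segment of an independent uniform sequence. By a union bound, Lemma A.2 applies to all $i$ and $j$ simultaneously, with $c=r_{j-1}/b$ and any fixed $c'\in(c,1)$.

Suppose that arm $i$ becomes established. Then some class $j$ contains at least $n_2/(2K)$ of its first $n_2$ pulls. Let $\bar x_{ij}$ be the average context of those pulls. Lemma A.2 gives
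$$\|\bar x_{ij}\|\le c'+o(1).$$
Each of these pulls had score at least $r_j$. By (C.12) and Cauchy–Schwarz, their average prediction error is $O(\sqrt{d\log d/n_2})=o(1)$. Therefore
$$\bar x_{ij}^\top\theta_i\ge r_j-o(1).$$
Now $br_j/r_{j-1}=r/\gamma$. Fix $b'\in(0,r/\gamma)$ and take each $c'$ close enough to $c$. It follows that w.h.p. every established arm has some $j\le K$ with
$$\frac{\bar x_{ij}^\top\theta_i}{\|\bar x_{ij}\|}\ge b'.\tag{C.15}$$

The direction of $\bar x_{ij}$ is determined by the history up to the arm's $n_2$-th pull (use any fixed direction if it is undefined). By Lemma 4.3, the expected number of arms satisfying (C.15) is at most
$$kK\,e^{\sqrt{n_2}}\,\Gamma(u^\top\theta\ge b')=e^{d(\kappa-\mathcal I(b')+o(1))}.$$
We may take $r$ close to $\rho$ and hence $b'$ close to $b$. By Markov's inequality, for every $\epsilon>0$, w.h.p. at most $e^{d(\mathcal I(\rho)+\epsilon)}$ arms ever become established. Since $\mathcal I(\rho)<\kappa/2$, this is fewer than $\sqrt k$ for small $\epsilon$.

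**Step 6: The upper bound.** Fix $\rho'\in(\rho,1)$ and $0<\epsilon<\mathcal I(\rho')-\mathcal I(\rho)$. At most $kn_2=o(T)$ pulls go to arms that are not yet established.

The set of established arms is determined before the contexts of period $t$ are drawn. If it has at most $e^{d(\mathcal I(\rho)+\epsilon)}$ members, then by (A.1) the chance that one of them has $X_{ti}^\top\theta_i\ge\rho'$ is $o(1)$, uniformly in $t$. Hence w.h.p. only $o(T)$ periods have mean reward above $\rho'$, and $\bar R_T\le\rho'+o(1)$.

Since $r<\rho<\rho'$ were arbitrary, Steps 4 and 6 give $\bar R_T\to\rho$ in probability. As $|\bar R_T|\le1$, Proposition 3.1(b) gives the limit of the regret.

For SS-Greedy, pass to a subsequence along which $(\log m)/d\to\kappa'\le\kappa$. If $\kappa'>0$, apply the result just proved and note that $\rho$ increases with $\kappa$. If $\kappa'=0$, then $\mathbb E\bar R_T\le\mathrm{OPT}_m\to0$. ∎
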